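# Causal Effect Identifiability Without Auxiliary Variables: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When does the joint distribution of a treatment and an outcome determine the causal effect in a linear model with latent confounders? Li, Kwok, Guo and Liu (2026) answer with a four-case classification based on the Gaussianity of the noises. We prove three of the four cases at full strength by a short, self-contained argument. One joint cumulant of residuals replaces their rank analysis of cumulant matrices, and one Gaussian regression replaces their characteristic function calculation. The remaining case, their Theorem 2, is false as stated, and we give counterexamples for every number $n\ge2$ of confounders. We then prove that it holds for $n\le1$, and for $n\le 3$ if the confounders have exponential moments. Both thresholds are sharp. It also holds for every $n$ under a quantitative form of its hypothesis.

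## 1. Introduction

A latent confounder makes the association between a treatment $T$ and an outcome $O$ differ from the causal effect. The usual remedies require a further observed variable, such as an instrument or a proxy. Li et al. (2026) ask what can be learned from $(T,O)$ alone in a linear structural causal model (SCM). Their main result consists of four claims, their Theorems 1–4:

1. With non-Gaussian treatment noise and Gaussian confounders, the effect is identifiable.
2. With Gaussian treatment noise and no confounder having a Gaussian summand, the effect is identifiable.
3. With non-Gaussian treatment noise and $m\ge1$ non-Gaussian confounders, exactly $m+1$ effects are feasible.
4. With Gaussian treatment noise and some confounder having a Gaussian summand, infinitely many effects are feasible.

Our simplification rests on one observation. A noise that enters $T$ with coefficient $1$ and $O$ with coefficient $b$ is absent from the residual $O-bT$. A joint cumulant only sees noises that are present in all of its arguments. By listing suitable residuals, we can therefore isolate a single noise in two competing models at once. Claims 1 and 3 follow with no matrix, rank, functional equation or preliminary count of confounders. Claim 4 follows by regressing one Gaussian variable on another.

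**We do not prove Claim 2 as stated, because it is false.** Proposition 1 refutes it under all the assumptions of Li et al., and Theorem 2 is our corrected version. The proofs of the other three claims do not depend on that part of the paper.

## 2. Preliminary

### 2.1. Statistical Foundations

#### § Cumulant

Write $\mathrm{cum}(X_1,\dots,X_k)$ for the joint cumulant, and $\kappa_k(X)$ when all $k$ arguments equal $X$. Cumulants are homogeneous in each argument and additive over independent random vectors. Hence, for independent variables $Z_i$ and constants $c_{li}$,

$$
\mathrm{cum}\Big(\sum_i c_{1i}Z_i,\ \dots,\ \sum_i c_{ki}Z_i\Big)=\sum_i c_{1i}\cdots c_{ki}\,\kappa_k(Z_i). \tag{1}
$$

A Gaussian variable has $\kappa_k=0$ for $k\ge3$. We also use the following classical converse, which Li et al. quote as a standard property. For completeness, App. A proves it in a few lines.

**Lemma 1** (Marcinkiewicz, 1939). *A non-constant, non-Gaussian variable with finite moments of all orders has infinitely many non-zero cumulants.*

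#### § Characteristic Function

Write $\phi_X(t)=\mathbb E e^{\mathrm jtX}$, where $\mathrm j^2=-1$. We say that $X$ has an *exponential moment* if $\mathbb Ee^{\eta|X|}<\infty$ for some $\eta>0$. The following textbook facts (Feller, 1971; Billingsley, 1995) are used only for Claim 2.

1. A distribution with an exponential moment is determined by its moments.
2. (Poisson summation) If $f$ is a Schwartz density with characteristic function $\psi$, then $\sum_{m\in\mathbb Z}f(m)e^{\mathrm jms}=\sum_{l\in\mathbb Z}\psi(s+2\pi l)$.
3. (Lévy) A continuous pointwise limit of characteristic functions is a characteristic function.

### 2.2. Problem Setting

The model of Li et al. is

$$
T=\sum_{i=1}^nL_i+\epsilon_T,\qquad O=\alpha T+\sum_{i=1}^n\beta_iL_i+\epsilon_O,
$$

where the noises $L_1,\dots,L_n,\epsilon_T,\epsilon_O$ are independent, centered and non-constant. The causal effect is $\alpha$, and $n$ is unknown.

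Put $\epsilon_0=\epsilon_T$ and $a_0=\alpha$. For $i\ge1$, put $\epsilon_i=L_i$ and $a_i=\alpha+\beta_i$. Then

$$
T=\sum_{i=0}^n\epsilon_i,\qquad O=\sum_{i=0}^na_i\epsilon_i+\epsilon_O. \tag{2}
$$

We call $a_i$ the *slope* of $\epsilon_i$. Conversely, every representation (2) is an SCM with $\alpha=a_0$ and $\beta_i=a_i-a_0$. In this notation, the two standing assumptions of Li et al. read as follows.

**Assumption 1.** The slopes $a_0,\dots,a_n$ are distinct.

**Assumption 2.** Every noise has finite moments of all orders.

Two SCMs $\mathcal M$ and $\tilde{\mathcal M}$ are *equivalent* if $(T,O)\overset d=(\tilde T,\tilde O)$. They may have different numbers of confounders. The *feasible set* $\mathbb S$ of $\mathcal M$ consists of the effects $\tilde\alpha$ of all equivalent SCMs that satisfy the same one of Conditions 1–4 below as $\mathcal M$. The effect is *identifiable* if $\mathbb S=\{\alpha\}$.

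> **Remark.** All four proofs of Li et al. compare models within one condition in this way. Without this convention even Claim 1 would fail, since in (2) a Gaussian confounder could be relabeled as the treatment noise.

## 3. Identifiability

### 3.1. Theoretical Results

**Definition 1** (Gaussian-separable; Li et al., 2026). $X$ is *Gaussian-separable* if $X\overset d=Y+G$ for independent $Y$ and $G\sim\mathcal N(0,v)$ with $v>0$. Here $Y$ may be constant.

Let $N=\{a_i: 0\le i\le n,\ \epsilon_i\text{ is non-Gaussian}\}$. The next lemma is the core of the simplified proof.

**Lemma 2.** *Equivalent SCMs have the same set $N$.*

*Proof.* Let $B=\{b_1,\dots,b_r\}$ and $k>r$. The noise $\epsilon_i$ has coefficient $a_i-b$ in $O-bT$, and $\epsilon_O$ is absent from $T$. So (1) gives

$$
\mathrm{cum}\big(O-b_1T,\dots,O-b_rT,\underbrace{T,\dots,T}_{k-r}\big)=\sum_{i=0}^n\kappa_k(\epsilon_i)\prod_{b\in B}(a_i-b). \tag{3}
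$$

Suppose $a_i\in N\setminus\tilde N$. Let $B$ consist of all slopes of both models other than the value $a_i$. By Lemma 1, choose $k>\max(|B|,2)$ with $\kappa_k(\epsilon_i)\ne0$.

In $\mathcal M$, the cumulant (3) equals $\kappa_k(\epsilon_i)\prod_{b\in B}(a_i-b)\neq0$. In $\tilde{\mathcal M}$ it equals $0$, because a noise of slope $a_i$ is either absent or Gaussian. This contradicts equivalence. Hence $N\subseteq\tilde N$, and equality follows by symmetry. $\square$

#### § Condition 1: Identifiable

**Condition 1.** The treatment noise is non-Gaussian, and every confounder is Gaussian.

**Theorem 1.** *Under Condition 1, $\mathbb S=\{\alpha\}$.*

*Proof.* Condition 1 says that $N=\{\alpha\}$. By Lemma 2, $\{\tilde\alpha\}=\tilde N=N=\{\alpha\}$. $\square$

#### § Condition 2: Not Always Identifiable

**Condition 2.** The treatment noise is Gaussian, and no confounder is Gaussian-separable.

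Theorem 2 of Li et al. asserts that Condition 2 implies identifiability. We test this using the factorization, immediate from (2),

$$
\phi_{(T,O)}(s,t)=\phi_{\epsilon_O}(t)\prod_{i=0}^n\phi_{\epsilon_i}(s+a_it). \tag{4}
$$

**Proposition 1.** *For every $n\ge2$, there is an SCM with $n$ confounders that satisfies Assumptions 1–2 and Condition 2 and has $\mathbb S\supseteq(\tfrac12,2)$.*

**Intuition.** If two factors in (4) have compact support, a third is visible only on a bounded interval. On that interval, an integer-valued variable can imitate a Gaussian-separable one.

*Proof.* Take a real, odd, smooth function $h$ supported in $[-\frac12,\frac12]$ with $\int h^2=1$, and set

$$
f(x)=\frac1{2\pi}\Big|\int h(y)e^{-\mathrm jxy}\,dy\Big|^2 .
$$

This is an even Schwartz density with $f(0)=0$. Its characteristic function $\psi(t)=\int h(y)h(y+t)\,dy$ vanishes for $|t|\ge1$. A Gaussian-separable variable has a continuous, everywhere positive density, so a variable with density $f$ is not Gaussian-separable.

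For $v>0$, let $f_v$ be the convolution of $f$ with $\mathcal N(0,v)$. It is a positive, even Schwartz density with characteristic function $\psi(s)e^{-vs^2/2}$. Since $2\pi-2>1$, Poisson summation gives

$$
\sum_{m\in\mathbb Z}f_v(m)e^{\mathrm jms}=\psi(s)e^{-vs^2/2}\qquad\text{for }|s|\le2. \tag{5}
$$

Taking $s=0$ shows that the weights $f_v(m)$ form a probability distribution $P_v$ on $\mathbb Z$. It is symmetric and non-degenerate, and it has all moments. Being discrete, it is not Gaussian-separable.

For $\alpha\in(\frac12,2)$, define $\mathcal M_\alpha$ as follows.

| Noise | Distribution | Slope |
|---|---|---|
| $\epsilon_0$ | $\mathcal N(0,1/\alpha)$ | $\alpha$ |
| $\epsilon_1$ | $P_{2-1/\alpha}$ | $0$ |
| $\epsilon_2$ | density $f$ | $-1$ |
| $\epsilon_O$ | density $f_{2-\alpha}$ | none |

Both assumptions and Condition 2 hold. The product (4) contains $\psi(s-t)\psi(t)$, which vanishes unless $|s|\le2$. We may therefore substitute (5) for $\phi_{\epsilon_1}(s)$ at every $(s,t)$. Since

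$$
\tfrac1\alpha(s+\alpha t)^2+\big(2-\tfrac1\alpha\big)s^2+(2-\alpha)t^2=2(s^2+st+t^2),
$$

we obtain

$$
\phi_{(T,O)}(s,t)=\psi(s)\,\psi(s-t)\,\psi(t)\,e^{-(s^2+st+t^2)}.
$$

This does not depend on $\alpha$, so all the $\mathcal M_\alpha$ are equivalent. For $n>2$, add to each model independent confounders, uniform on $\{-1,1\}$, with slopes $-2,\dots,-(n-1)$. $\square$

> **Remark.** The faulty step in Li et al. follows their Equation (9), where the Gaussian factors of two models are equated because none of the other noises is Gaussian-separable. That property is not preserved by independent sums. Above, $\epsilon_1+\epsilon_2$ has characteristic function $\psi(s)^2e^{-(2-1/\alpha)s^2/2}$, so it is Gaussian-separable although neither summand is.

One part of our repair uses a quantitative way of excluding Gaussian summands.

**Definition 2** (Slow Fourier decay). $X$ has *slow Fourier decay* if $F_X(r):=-\int_0^r\log|\phi_X(s)|\,ds$ is finite for all $r$ and is $o(r^3)$ as $r\to\infty$.

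A summand $\mathcal N(0,v)$ forces $F_X(r)\ge vr^3/6$ for $r>0$, so such an $X$ is never Gaussian-separable.

**Theorem 2** (corrected). *Let $\mathcal M$ and $\tilde{\mathcal M}$ be equivalent SCMs satisfying Condition 2. Then $\tilde\alpha=\alpha$ in each of the following cases:*

*(a) $n\le1$;*

*(b) $n\le3$, and the confounders of $\mathcal M$ have exponential moments;*

*(c) $n$ is arbitrary, and the confounders of both models have slow Fourier decay.*

**Intuition.** In (a) and (b), corresponding confounders can differ only by a Gaussian summand, which Condition 2 forbids. In (c), the treatment noise dominates the decay of (4).

*Proof.* **Cases (a) and (b).** Condition 2 gives $N=\{a_1,\dots,a_n\}$. By Lemma 2, $\tilde n=n$ and, after relabeling, $\tilde a_i=a_i$ for $i\ge1$. With $v_i=\mathrm{var}(\epsilon_i)$, we have

$$
\alpha=\frac{\mathrm{cov}(T,O)-\sum_{i\ge1}a_iv_i}{\mathrm{var}(T)-\sum_{i\ge1}v_i},
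$$

so it suffices to show that $v_i=\tilde v_i$ for $i\ge1$.

Suppose this fails for some $i$. Let $X$ be whichever of $\epsilon_i,\tilde\epsilon_i$ has the larger variance, let $Y$ be the other, and take an independent $G\sim\mathcal N(0,|v_i-\tilde v_i|)$. We show that $X\overset d=Y+G$, contradicting Condition 2.

In case (a), $T\overset d=\tilde T$ reads $\phi_X(s)e^{-\tau s^2/2}=\phi_Y(s)e^{-\tau's^2/2}$, where $\tau,\tau'$ are the variances of the two treatment noises. Comparing variances gives $\tau'-\tau=\mathrm{var}(G)$, so $\phi_X=\phi_Y\phi_G$.

In case (b), apply (3) to both models with $B=N\setminus\{a_i\}$ and any $k\ge3$. This is allowed because $|B|\le2$. The Gaussian treatment noises contribute nothing, so $\kappa_k(X)=\kappa_k(Y)$ for all $k\ge3$. Thus $X$ and $Y+G$ have the same cumulants of every order, and hence the same moments. One of them has an exponential moment, so their distributions agree.

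**Case (c).** Let $\sigma^2=\mathrm{var}(\epsilon_0)$ and $H_t(r)=-\int_0^r\log|\phi_{(T,O)}(s,t)|\,ds$. For fixed $t$ with $\phi_{\epsilon_O}(t)\ne0$ and for $r\ge0$, Equation (4) gives

$$
H_t(r)=\frac{\sigma^2r^3}{6}+\frac{\sigma^2\alpha t\,r^2}{2}+\sum_{i=1}^nF_{\epsilon_i}(r+a_it)+\mathcal O(1+r).
$$

For $F=F_{\epsilon_i}$ with $i\geq1$ and any fixed $b$,

$$
\int_0^R\big(F(r+b)-F(r)\big)\,dr=\int_R^{R+b}F-\int_0^bF=o(R^3).
$$

Hence $H_0(R)=\sigma^2R^3/6+o(R^3)$ and $\int_0^R(H_t-H_0)=\sigma^2\alpha tR^3/6+o(R^3)$. For every sufficiently small $t\ne0$, it follows that

$$
\alpha=\lim_{R\to\infty}\frac{\int_0^R\big(H_t(r)-H_0(r)\big)\,dr}{t\,H_0(R)}.
$$

The right side depends only on the distribution of $(T,O)$, and the same formula holds for $\tilde\alpha$. $\square$

> **Remark.** Case (b) covers all the experiments that Li et al. run under Condition 2. Case (c) covers Laplace confounders, for which $-\log|\phi|$ grows logarithmically. It also covers all confounders bounded on at least one side. After a shift and reflection, such a $\phi$ is the continuous boundary value of a non-zero bounded analytic function on the upper half-plane. Every such function satisfies $\int\big|\log|\phi(s)|\big|(1+s^2)^{-1}ds<\infty$ (Koosis, 1988, Ch. III), so $F(r)=\mathcal O(r^2)$.

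Proposition 1 shows that the bound in (a) is sharp. The next result, proved in App. B, shows that the bound in (b) is sharp and that (c) must restrict both models.

**Proposition 2.** *For every $n\ge4$, there are two equivalent SCMs with $n$ confounders that satisfy Condition 2 and have different causal effects. All their noises have exponential moments and characteristic functions without real zeros, and in one of them every confounder is Laplace.*

#### § Condition 3: Unidentifiable

**Condition 3.** The treatment noise and at least one confounder are non-Gaussian.

**Theorem 3.** *Under Condition 3,*

$$
\mathbb S=\{\alpha\}\cup\{\alpha+\beta_i: L_i\text{ is non-Gaussian}\}.
$$

*In particular, $|\mathbb S|=1+|\{i:L_i\text{ is non-Gaussian}\}|\ge2$.*

*Proof.* The set on the right is $N$. Any equivalent SCM satisfying Condition 3 has $\tilde\alpha\in\tilde N=N$ by Lemma 2. Conversely, if $a_i\in N$, exchanging the labels $0$ and $i$ in (2) preserves $(T,O)$, both assumptions and Condition 3, and makes $a_i$ the causal effect. The count follows from Assumption 1. $\square$

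#### § Condition 4: Unidentifiable

**Condition 4.** The treatment noise is Gaussian, and at least one confounder is Gaussian-separable.

**Theorem 4.** *Under Condition 4, $\mathbb S$ contains a non-empty open interval. In particular, $|\mathbb S|=\infty$.*

**Intuition.** Move a Gaussian piece of a confounder into the treatment noise. The regression residual can be absorbed by the outcome noise.

*Proof.* Say $\epsilon_1$ has a summand $\mathcal N(0,v_*)$. For any $v\in(0,v_*)$, we may realize $\epsilon_1=X+G$, where $G\sim\mathcal N(0,v)$, $X$ is still Gaussian-separable, and $X$, $G$ and the other noises are independent. Put

$$
Z=\epsilon_0+G,\qquad \rho=\frac{v}{v+\mathrm{var}(\epsilon_0)},\qquad W=G-\rho Z.
$$

The variables $Z$ and $W$ are jointly Gaussian and uncorrelated, hence independent. Moreover,

$$
a_0\epsilon_0+a_1G=\alpha Z+\beta_1G=(\alpha+\rho\beta_1)Z+\beta_1W.
$$

So $(T,O)$ is unchanged if, in (2), we replace $(\epsilon_0,\epsilon_1,\epsilon_O)$ by $(Z,\,X,\,\epsilon_O+\beta_1W)$ and $a_0$ by $\alpha+\rho\beta_1$.

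The new noises are independent, centered and non-constant, and they satisfy Assumption 2 and Condition 4. Since $\beta_1\ne0$, the new effect ranges over an open interval as $v$ varies. Assumption 1 excludes at most $n$ points of that interval. $\square$

#### § Discussion

The table compares the ingredients of the two treatments. Both use the basic rules for cumulants and Marcinkiewicz's theorem.

| Claim | Li et al. (2026) | This paper |
|---|---|---|
| 1 | A separate cumulant-ratio argument | Lemma 2 |
| 3 | A pencil of Hankel cumulant matrices, its Vandermonde factorization and rank drops (their Lemma 3), identification of the number of non-Gaussian confounders (their Corollary 2), and relabeling | Lemma 2 and relabeling |
| 4 | The maximal Gaussian summand (their Lemma 1 and Corollary 1) and a comparison of characteristic functions (their Lemma 4) | One regression |

The main saving comes from choosing $B$ with both models in view. A uniqueness proof does not need to compute the slopes from the distribution. It only needs one statistic on which two given models disagree.

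## 4. Related Work

**§ Linear structures.** Uniqueness of non-Gaussian directions is classical, and we claim no novelty for the statement of Lemma 2. It follows, even without moments, from Kagan et al. (1973, Theorem 10.3.1); see also Eriksson & Koivunen (2004). Forré (2026, App. B) gives a self-contained proof of that theorem using local logarithms, finite differences, Fréchet's functional equation and Marcinkiewicz's theorem. Eliminating one direction at a time is the idea of Darmois and Skitovich. Equation (3) is its cumulant form, in which Assumption 2 reduces the whole elimination to a product.

**§ Cumulant equations.** The case $r=1$ of (3) is the device of Geary (1942), and annihilating unwanted terms with a polynomial goes back to Prony. Schkoda et al. (2024) obtain the feasible effects as roots of a determinant of cumulants under genericity assumptions. Tramontano et al. (2025) develop this approach for causal effect identification.

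**§ Equivalent models.** The relabeling in Theorem 3 appears in Salehkaleybar et al. (2020), Schkoda et al. (2024) and Li et al. (2026). The alternative models in Theorem 4 are those of Li et al., and only their derivation is shortened here. Wang & Seigal (2024, Proposition 2.6) use a related redistribution of Gaussian variance.

**§ Gaussian summands.** Excluding Gaussian summands to obtain identifiability goes back to Reiersøl (1950), and Theorem 2(a) is an argument of that kind. Forré (2026, Theorem 6.12) proves identifiability of such sources under additive Gaussian noise when the mixing matrix has full column rank. That hypothesis fails here once $n\ge2$.

Our other arguments under Condition 2 also adapt known devices. Equation (5) is a smooth version of the classical periodic extension of a characteristic function (Feller, 1971, Ch. XV). The threshold in Theorem 2(b) and Proposition 2 reflects the known ambiguity of sources up to exponentials of polynomials (Kagan et al., 1973, Ch. 10; Székely & Rao, 2000). Reading a Gaussian variance from Fourier decay, as in Theorem 2(c), is the idea behind Butucea & Matias (2005). We know of no earlier counterexample to Claim 2.

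## 5. Conclusion

Three of the four cases in the classification of Li et al. follow at full strength from one cumulant identity, a relabeling and a Gaussian regression. The remaining case fails as soon as there are two confounders. It holds in the three settings of Theorem 2, and the two bounds on $n$ there are optimal. We leave open a necessary and sufficient criterion for an individual model satisfying Condition 2 to be identifiable.

## A. Proof of Lemma 1

This is the classical argument through the ridge inequality.

*Proof.* Suppose the non-constant variable $X$ has only finitely many non-zero cumulants. Then $K(z)=\sum_{k\ge1}\kappa_k(X)z^k/k!$ is a real polynomial of some degree $d\ge2$. Moments and cumulants are related by the formal identity

$$
\sum_{k\ge0}\mathbb E[X^k]\frac{z^k}{k!}=e^{K(z)}.
$$

The right side is entire, so the series converges everywhere. Its even part shows that $\mathbb E\cosh(xX)<\infty$ for all real $x$. Hence $\mathbb Ee^{zX}=e^{K(z)}$ on $\mathbb C$, and the inequality $|\mathbb Ee^{zX}|\le\mathbb Ee^{(\mathrm{Re}\,z)X}$ becomes $\mathrm{Re}\,K(z)\le K(\mathrm{Re}\,z)$.

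If $d\ge3$, choose $\theta\in\{\pi/d,2\pi/d\}$ with $\kappa_d\cos(d\theta)=|\kappa_d|$. Put $z=re^{\mathrm j\theta}$, divide by $r^d/d!$ and let $r\to\infty$. This gives $|\kappa_d|\le\kappa_d\cos^d\theta$, which is impossible because $0<\theta<\pi$. So $d=2$ and $X$ is Gaussian. $\square$

## B. Proof of Proposition 2

**Lemma 3.** *For some $c\ne0$ and $u>0$, the function*

$$
\chi_u(t)=\frac{e^{-ut^2+\mathrm jct^3}}{1+t^2}
$$

*is the characteristic function of a centered variable $X$ that has an exponential moment and is not Gaussian-separable.*

*Proof.* Let

$$
g_c(x)=\frac1{2\pi}\int e^{-t^2+\mathrm jct^3-\mathrm jtx}\,dt.
$$

This is a real Schwartz function with integral $1$, and $g_0$ is a Gaussian density. For $|c|\le\frac1{12}$ and $z=t+\mathrm jy$ with $|y|\le2$,

$$
\big|e^{-z^2+\mathrm jcz^3}\big|=e^{-t^2+y^2-c(3t^2y-y^3)}\le e^{5-t^2/2}.
$$

We may therefore shift the contour to $y=\pm2$. Dominated convergence then gives $\sup_xe^{2|x|}|g_c(x)-g_0(x)|\to0$ as $c\to0$.

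The Laplace density $p(x)=\frac12e^{-|x|}$ satisfies $e^{-|y|}\le p(x-y)/p(x)\le e^{|y|}$. Hence, for all $x$,

$$
\int e^{-|y|}g_0\,dy-\int e^{|y|}|g_c-g_0|\,dy\ \le\ \frac{(p*g_c)(x)}{p(x)}\ \le\ \int e^{|y|}|g_c|\,dy.
$$

Fix $c\ne0$ so small that the left side is positive and the right side is finite. Then $p*g_c$ is a probability density with an exponential moment, and its characteristic function is $\chi_1$.

By Lévy's theorem, there is a least $u\in[0,1]$ for which $\chi_u$ is the characteristic function of some variable $X$. Adding an independent $\mathcal N(0,2-2u)$ variable to $X$ gives the density $p*g_c$, so $X$ also has an exponential moment. It is centered because $\chi_u'(0)=0$.

Since $X$ has finite variance, $\chi_u''$ is bounded. But $|\chi_0''(t)|\sim9c^2t^2$ as $t\to\infty$, so $u>0$. Finally, if $X$ were Gaussian-separable, then $\chi_{u-\eta}$ would be a characteristic function for all small $\eta>0$, contradicting minimality. $\square$

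*Proof of Proposition 2.* Take $(a_1,a_2,a_3,a_4)=(0,1,2,3)$ and real scale factors with

$$
(\lambda_1^3,\lambda_2^3,\lambda_3^3,\lambda_4^3,\lambda_O^3)=(-1,3,-3,1,-6).
$$

Expanding the cubes shows that

$$
\sum_{i=1}^4\lambda_i^3(s+a_it)^3+\lambda_O^3t^3=0. \tag{6}
$$

With $X$ from Lemma 3, let $\tilde{\mathcal M}$ have confounders distributed as $\lambda_iX$ with slopes $a_i$, outcome noise distributed as $\lambda_OX$, treatment noise $\mathcal N(0,2)$, and effect $\tilde\alpha=\frac54$. By (6), the cubic terms cancel in (4), leaving

$$
\phi_{(\tilde T,\tilde O)}(s,t)=\frac{e^{-Q(s,t)}}{(1+\lambda_O^2t^2)\prod_{i=1}^4\big(1+\lambda_i^2(s+a_it)^2\big)}, \tag{7}
$$

where

$$
Q(s,t)=\big(s+\tfrac54t\big)^2+u\sum_{i=1}^4\lambda_i^2(s+a_it)^2+u\lambda_O^2t^2.
$$

The form $Q$ is positive definite, so completing the square gives $Q=q(s+\alpha t)^2+wt^2$ with $q,w>0$. Because $\lambda_1^2=\lambda_4^2$ and $\lambda_2^2=\lambda_3^2$,

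$$
\alpha=\frac{\frac54+\frac32u\sum_{i=1}^4\lambda_i^2}{1+u\sum_{i=1}^4\lambda_i^2}\in\big(\tfrac54,\tfrac32\big).
$$

Let $Y$ have the Laplace density $p$. Let $\mathcal M$ have confounders distributed as $\lambda_iY$ with slopes $a_i$, treatment noise $\mathcal N(0,2q)$, and effect $\alpha$. Take its outcome noise to be distributed as $\lambda_OY$ plus an independent $\mathcal N(0,2w)$ variable.

By (4), $\mathcal M$ also has characteristic function (7). Both models satisfy Assumptions 1–2 and Condition 2, their noises have the stated properties, and $\alpha\ne\tilde\alpha$. For $n>4$, add to both models independent Laplace confounders with density $p$ and slopes $4,\dots,n-1$. $\square$
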